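\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\Rm}{R_{\max}}
\newcommand{\FedTD}{\texttt{FedTD}(0)}
\allowdisplaybreaks

\title{The Minimax Rate of Federated TD Learning with Linear Function Approximation under Environmental Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study federated policy evaluation in the model of Wang, Mitra, Hassani, Pappas and Anderson. Each of $N$ agents runs temporal difference (TD) learning with linear features along its own Markovian trajectory, and a server combines the models every $K$ steps for $T$ rounds. The agents' transition probabilities agree up to a relative error $\epsilon$, and their rewards up to $\epsilon_1$. We ask: \textit{How accurately can one shared model serve every agent?} Existing bounds on the error due to heterogeneity grow polynomially in $1/\omega$, where $\omega$ is the smallest eigenvalue of the feature covariance, and quadratically in either the number of states or the mixing time $\tau$. We prove that, for small heterogeneity, rewards bounded by one and discount factor $\gamma$, the mean-squared error of \FedTD{} after a burn-in is at most a universal constant times
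\[
\frac{\tau}{(1-\gamma)^3}\Big(\frac{1}{\omega NKT}+\epsilon^2\log^2\frac e\omega\Big)+\frac{\epsilon_1^2}{(1-\gamma)^2}.
\]
Our full bound is smaller for fast-mixing chains. We match it by a lower bound for all estimators of a shared model, up to a universal constant and with the logarithms included, provided that the state space is not too small. The proof rests on (i) a square-root law for perturbations of stationary distributions; (ii) a sharp perturbation bound for TD fixed points; and (iii) a Markov reward process that reproduces the averaged TD direction exactly.
\end{abstract}

\section{Introduction}
In federated reinforcement learning, agents pool what they learn through a server while their trajectories stay private. With identical environments, $N$ agents can learn $N$ times faster than one \citep{khodadadian}. With different environments, pooling also introduces a bias, and whether it pays to collaborate depends on the size of that bias.

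\citet{wang} gave the first finite-time account of this trade-off for policy evaluation with linear function approximation and Markovian data. Their main theorem concerns the algorithm \FedTD{}. It bounds the mean-squared distance between the learned value function and the TD fixed point of each agent by
\begin{equation}\label{eq:old}
\tilde{\mc O}\Big(\frac{c_{\rm quad}}{\nu^2NKT}+\frac{HG\,(n\epsilon+\epsilon_1)}{\nu}+\Gamma^2(\epsilon,\epsilon_1)\Big)+\text{terms of order }T^{-2}.
\end{equation}
Here $n$ is the number of states, $H$ is a projection radius, $G=\Rm+2H$ with $\Rm$ a bound on the rewards, and $\nu$ is $1-\gamma$ times the smallest eigenvalue of the feature covariance. The constant $c_{\rm quad}$ is at least of order $G^2$ times the mixing time. The quantity $\Gamma$ is at least of order $Hn\epsilon$ divided by the smallest singular value of the TD matrix.

\paragraph{Motivation and Scope of this Work.} Function approximation is meant for large state spaces, and features are often poorly conditioned. In this situation \eqref{eq:old} allows almost no heterogeneity. Later work removed the term that is linear in $\epsilon$, or traded $n$ for the mixing time. The resulting error floors still grow polynomially with the conditioning of the features, and to our knowledge none has a matching lower bound. We therefore ask: \textit{What is the correct form of \eqref{eq:old}?} We keep the model, the algorithm and the error measure of \citet{wang}, and determine both the statistical term and the heterogeneity term.

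\subsection{Our Contributions}
Let $h=1/(1-\gamma)$ be the effective horizon.
\begin{enumerate}
\item \textbf{A square-root law for stationary distributions.} A relative perturbation of size $\epsilon$ changes the stationary density by $\mc O(\epsilon p\sqrt\tau)$ in $L^p$, whatever the number of states (Lemma~\ref{lem:sqrt}).

\item \textbf{The sensitivity of TD fixed points.} Such a perturbation moves the TD value function by $\mc O(\Rm h\Lambda\epsilon)$ (Theorem~\ref{thm:pert}). On large state spaces,
\[
\Lambda\asymp\sqrt\tau\,\Big(\min\{\tau,\sqrt h\}\log\frac e\omega+\log h\Big).
\]

\item \textbf{A sharp convergence theorem for \FedTD{}.} Theorem~\ref{thm:main} replaces \eqref{eq:old} by
\[
\mc O\Big(\frac{\Rm^2\tau h^3}{\omega NKT}+\Rm^2h^2\Lambda^2\epsilon^2+h^2\epsilon_1^2\Big)
\]
plus a transient that is exponentially small in $T$. No logarithms are hidden, and the projection step may be omitted.

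\item \textbf{A matching lower bound.} No estimator of a shared model improves any of these three terms by more than a universal constant, even if it sees all the raw trajectories (Theorem~\ref{thm:lower}). The main restriction is $n\ge\min\{\tau,\sqrt h\}$.
\end{enumerate}

\subsection{Related Work}
\begin{enumerate}
\item \textbf{Federated TD Learning under Heterogeneity.} \citet{mangold24} and \citet{zhu} prove convergence with linear speedup to the solution of the averaged TD equation. To turn this into a guarantee for an individual agent, one must bound the distance from that solution to the agent's own fixed point. \citet{naskar} do so under the assumptions of \citet{wang}, with parameter-free step-sizes. Their floor is quadratic in $\epsilon+\epsilon_1$, with constants built from $n$ and condition numbers. \citet{zhang24} and \citet{mangold25} study federated SARSA, of which TD learning is a special case, and measure heterogeneity in total variation. That route gives a parameter gap of order $\tau\epsilon G/\nu$. \citet{zhang26} and \citet{labbi} learn a separate model for each agent from i.i.d.\ samples. This is a different problem, and our lower bound on the floor does not apply to it.

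\item \textbf{Finite-Time Analysis of TD Learning.} Building on \citet{tsitsiklis} and \citet{bhandari}, refined single-agent guarantees were obtained by \citet{mou}, \citet{lilan}, \citet{samsonov} and \citet{lee}; the first two also study instance-dependent optimality. \citet{liwu} prove a minimax lower bound for i.i.d.\ samples, and \citet{nagaraj} show that a factor $\tau$ is necessary in misspecified Markovian regression. We borrow the Dirichlet-form view of TD learning \citep{ollivier,liu}, the Poisson-equation treatment of Markovian noise \citep{benveniste}, a two-phase step-size schedule \citep{stich}, and the pairing of small local steps with large server steps \citep{karimireddy}.

\item \textbf{Perturbation of Markov Chains.} Under relative perturbations, \citet{ocinneide} bounds the relative change in the stationary distribution by $\mc O(n\epsilon)$. The bounds of \citet{mitrophanov} and \citet{mou} are linear in the mixing time. Square-root behavior appears in the infinitesimal sensitivity bounds of \citet{dupuis}, and in the results of \citet{lin} for graphical models. Lemma~\ref{lem:sqrt} shares the path-space viewpoint of \citet{dupuis}. We need it for finite perturbations and in every $L^p$, because features may concentrate on rare states.
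\end{enumerate}

\section{Model and Problem Formulation}
A fixed policy in a Markov decision process induces a Markov reward process (MRP) $(P,R)$ on a state space $\mc S$ with at most $n$ states. We take $P$ irreducible, with stationary distribution $\pi$. Its \emph{edge measure} $\xi(s,s')=\pi(s)P(s,s')$ is the law of one stationary transition. We write $D=\operatorname{diag}(\pi)$, $\pi f=\sum_s\pi(s)f(s)$, and $\|f\|_D^2=\pi(f^2)$. An unmarked norm is Euclidean. The discount factor is $\gamma\in(0,1)$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

\paragraph{TD learning with linear function approximation.} Let $\Phi$ be a matrix of full column rank with rows $\phi(s)^\top$, where $\phi(s)\in\R^d$. Put $V_\theta=\Phi\theta$ and $\mc V=\{V_\theta:\theta\in\R^d\}$. The TD fixed point of $(P,R)$ is the unique solution of
\[
\bar A\theta=\bar b,\qquad \bar A=\Phi^\top D(I-\gamma P)\Phi,\qquad \bar b=\Phi^\top DR .
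\]
We call the corresponding $V_\theta$ the \emph{TD value function}.

\paragraph{Objective.} Agent $i\in[N]$ has its own MRP $(P^{(i)},R^{(i)})$, with associated $\pi^{(i)},\xi^{(i)},D^{(i)},\bar A_i,\bar b_i$ and TD fixed point $\theta_i^*$. It observes $KT$ transitions of one trajectory $s^{(i)}_0,s^{(i)}_1,\dots$, together with the rewards. The initial states are arbitrary, and the trajectories are independent. The agents seek one $\theta$ for which $\|V_\theta-V_{\theta_i^*}\|_{\bar D}^2$ is small for every $i$. As in \citet{wang}, $\bar D$ is the diagonal matrix of the stationary distribution of $\bar P=\frac1N\sum_iP^{(i)}$.

\section{Heterogeneous Federated RL}
The first two assumptions are those of \citet{wang}. The last two name constants that always exist for their ergodic chains and normalized features.

\begin{assumption}[\textbf{Markov Kernel Heterogeneity}]\label{as:P}
$|P^{(i)}-P^{(j)}|\le\epsilon P^{(i)}$ entrywise, for all $i,j$.
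\end{assumption}
\begin{assumption}[\textbf{Reward Heterogeneity}]\label{as:R}
$\|R^{(i)}-R^{(j)}\|\le\epsilon_1$ for all $i,j$.
\end{assumption}
\begin{assumption}[\textbf{Mixing}]\label{as:mix}
Each $P^{(i)}$ is irreducible, and $\tau\ge1$ is an integer such that any two rows of $(P^{(i)})^\tau$ are within total variation distance $1/2$.
\end{assumption}
\begin{assumption}[\textbf{Rewards and Features}]\label{as:feat}
$|R^{(i)}(s)|\le\Rm$, $\|\phi(s)\|\le1$, and $\Phi^\top D^{(i)}\Phi\succeq\omega I$ for all $i$ and $s$, where $\omega\in(0,1]$.
\end{assumption}

Our upper bounds use Assumption~\ref{as:R} only in the supremum norm. \citet{wang} work with the smallest eigenvalue $\bar\omega$ of $\Phi^\top\bar D\Phi$; Remark~\ref{rem:omega} shows that $\omega=\bar\omega/2$ is a valid choice for small $\epsilon$. Set $\nu=\omega/h$ and
\begin{equation}\label{eq:Lambda}
\lambda_1=\min\Big\{n,\sqrt\tau\log\frac e\omega\Big\},\quad
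\lambda_2=\min\Big\{n,\sqrt\tau\log\frac e\nu\Big\},\quad
\kappa=\min\{\tau,\sqrt h\},\quad
\Lambda=\kappa\lambda_1+\lambda_2 .
\end{equation}
Since $\log h\le\sqrt h$, we always have $\Lambda\le3\sqrt{\tau h}\log(e/\omega)$.

\paragraph{Impact of Heterogeneity on TD fixed points.} We first control the stationary distribution. The alternative $\lambda=n$ in the next lemma is classical \citep{ocinneide}.

\begin{lemma}[\textbf{Square-Root Law}]\label{lem:sqrt}
Let $P$ satisfy Assumption~\ref{as:mix}, and let $P'$ be a stochastic matrix with $|P'-P|\le\epsilon P$. Let $p\ge2$ be an integer and $\lambda=\min\{n,p\sqrt\tau\}$. If $\epsilon\lambda\le1/8$, then $P'$ is irreducible, and the two edge measures satisfy
\[
\|\xi'/\xi-1\|_{L^p(\xi)}\le10\,\epsilon\lambda .
\]
\end{lemma}

\begin{theorem}[\textbf{Perturbation of TD Value Functions}]\label{thm:pert}
Let $(P,R)$ satisfy Assumptions~\ref{as:mix} and~\ref{as:feat}. Let $(P',R')$ be an MRP with $|P'-P|\le\epsilon P$ and $\|R'-R\|_\infty\le\epsilon_1$, where $\epsilon\lambda_2\le1/200$. Let $v$ and $v'$ be their TD value functions. Then:
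\begin{enumerate}
\item $\frac12\|f\|_D^2\le\|f\|_{D'}^2\le\frac32\|f\|_D^2$ for all $f\in\mc V$.
\item $\|v'-v\|_D\le Ch\,(\Rm\Lambda\epsilon+\epsilon_1)$.
\item In part 2, $\Rm\Lambda$ may be replaced by $\Rm\sqrt h+\lambda_1\|R+\gamma Pv-v\|_D$. If $P$ and $P'$ are reversible, it may also be replaced by $\Rm\lambda_2$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.} The conditioning of the features enters only through a logarithm. Part 3 identifies the sources of the other factors: $\kappa$ is due to irreversibility, and the dependence on $\tau$ is due to approximation error. If $\mc V$ contains the true value function of $(P,R)$, the Bellman residual vanishes. We then recover the $h^{3/2}$ scaling known from tabular problems \citep{azar}.

\subsection{The Pooled Markov Reward Process}
\citet{wang} compare \FedTD{} with a virtual MRP whose kernel is $\bar P$. The comparison is inexact, and its error produces the middle term of \eqref{eq:old}. Weighting each agent by how often it visits a state makes the comparison exact. This is the classical way to mix occupation measures \citep{derman}. Define the \emph{pooled MRP} by
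\[
\hat\pi=\frac1N\sum_i\pi^{(i)},\qquad
\hat P(s,\cdot)=\sum_i\frac{\pi^{(i)}(s)}{N\hat\pi(s)}P^{(i)}(s,\cdot),\qquad
\hat R(s)=\sum_i\frac{\pi^{(i)}(s)}{N\hat\pi(s)}R^{(i)}(s).
\]

\begin{proposition}[\textbf{Properties of the Pooled MRP}]\label{prop:pool}
The kernel $\hat P$ is irreducible, with stationary distribution $\hat\pi$ and edge measure $\hat\xi=\frac1N\sum_i\xi^{(i)}$. Its TD fixed point $\hat\theta$ solves $\hat A\hat\theta=\hat b$, where $\hat A=\frac1N\sum_i\bar A_i$ and $\hat b=\frac1N\sum_i\bar b_i$. Moreover, $\Phi^\top\hat D\Phi\succeq\omega I$ and $\|\hat\theta\|\le\Rm h/\sqrt\omega$. For every $i$, we have $|\hat P-P^{(i)}|\le\epsilon P^{(i)}$ and $\|\hat R-R^{(i)}\|_\infty\le\epsilon_1$.
\end{proposition}

Thus the solution of the averaged equation is the TD fixed point of an MRP, and Theorem~\ref{thm:pert} applies to it.

\section{Federated TD Algorithm}
Algorithm~\ref{alg} is \FedTD{} as proposed by \citet{wang}. Agent $i$ uses the TD direction
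\[
g_i(\theta;s,s')=R^{(i)}(s)\phi(s)-A(s,s')\theta,\qquad A(s,s')=\phi(s)\big(\phi(s)-\gamma\phi(s')\big)^\top .
\]
The server projects onto a closed convex set $\mc H$ that contains $0$ and $\hat\theta$. One may take the ball of radius $\Rm h/\sqrt\omega$, or $\mc H=\R^d$.

\begin{algorithm}[ht]
\caption{\FedTD{}}\label{alg}
\begin{algorithmic}[1]
\State Set $\bar\theta_0=0$.
\For{$t=0,\dots,T-1$}
\State Each agent $i$ sets $\theta^{(i)}_{t,0}=\bar\theta_t$ and, for $k=0,\dots,K-1$, computes
\[\theta^{(i)}_{t,k+1}=\theta^{(i)}_{t,k}+\alpha_l\,g_i\big(\theta^{(i)}_{t,k};s^{(i)}_{tK+k},s^{(i)}_{tK+k+1}\big).\]
\State The server sets $\bar\theta_{t+1}=\Pi_{\mc H}\big(\bar\theta_t+\frac{\alpha_g^{(t)}}N\sum_i(\theta^{(i)}_{t,K}-\bar\theta_t)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

For a universal constant $C_0$, let
\[
t_0=\Big\lceil C_0\Big(\frac1\nu+\frac{\tau}{K\nu^2}\Big)\Big\rceil,\qquad T_1=\lfloor T/2\rfloor,\qquad w_t=t_0+\max\{t-T_1,0\}.
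\]
We use a fixed local step-size, nonincreasing global step-sizes, and a weighted average as output:
\begin{equation}\label{eq:steps}
0<K\alpha_l\le\sqrt{\frac{\tau\nu}{NKT}},\qquad
\alpha_t:=K\alpha_l\alpha_g^{(t)}=\frac6{\nu w_t},\qquad
\tilde\theta_T=\frac{\sum_{t=T_1}^{T-1}(w_t-1)\bar\theta_t}{\sum_{t=T_1}^{T-1}(w_t-1)} .
\end{equation}
These choices do not depend on $\epsilon$ or $\epsilon_1$.

\section{Main Result and Analysis}
Define the statistical term and the heterogeneity term
\[
S_T=\frac{\Rm^2\,\tau h^3}{\omega NKT},\qquad Q^*(\epsilon,\epsilon_1)=h^2\big(\Rm^2\Lambda^2\epsilon^2+\epsilon_1^2\big).
\]

\begin{theorem}[\textbf{Main Result}]\label{thm:main}
There are universal constants $C_0$ and $C$ with the following property. Let Assumptions~\ref{as:P}--\ref{as:feat} hold with $\epsilon\lambda_2\le1/200$. For all $N,K\ge1$ and $T\ge t_0$, the output of \FedTD{} with the choices \eqref{eq:steps} satisfies, for every agent $i$,
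\begin{equation}\label{eq:main}
\E\big\|V_{\tilde\theta_T}-V_{\theta_i^*}\big\|_{\bar D}^2\le C\Big(S_T+Q^*(\epsilon,\epsilon_1)+\frac{N\Rm^2h^2}{\nu}\,e^{-T/(2t_0)}\Big).
\end{equation}
The same bound holds in the norm $\|\cdot\|_{D^{(i)}}$. If $T\ge4t_0\log(eNKT)$, the last term in parentheses is at most $S_T$.
\end{theorem}

\paragraph{Discussion.} The condition on $\epsilon$ follows from $n\epsilon\le1/200$, and the quantity $\Gamma$ in \eqref{eq:old} already requires $n\epsilon=\mc O(1)$. To compare the two bounds, note that $\|\theta_i^*\|$ can be of order $\Rm h/\sqrt\omega$ while $\bar A_i$ has a singular value of order $\nu$; this happens in Appendix~\ref{app:lower}. For such instances, with $\Rm=1$ and $\epsilon_1=0$, the terms compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
 & statistical term & heterogeneity term\\
\hline
\citet{wang}, at least & $\tau h^4/(\omega^3NKT)$ & $nh^3\epsilon/\omega^2+n^2h^4\epsilon^2/\omega^3$\\
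Theorem~\ref{thm:main}, at most & $\tau h^3/(\omega NKT)$ & $\min\{n^2,\tau\log^2(e/\omega)\}\,h^3\epsilon^2$\\
\hline
\end{tabular}
\end{center}
The $T^{-2}$ terms of \eqref{eq:old}, which do not decrease with $N$, are gone. When $K\ge\tau/\nu$, the burn-in is $\mc O(\nu^{-1}\log(eNKT))$ rounds. Within the range of the theorem, kernel heterogeneity leaves the linear speedup intact as soon as $\epsilon^2\log^2(e/\omega)\le1/(\omega NKT)$. This criterion does not involve $n$, $\tau$ or $\gamma$.

Can a different analysis, or a different algorithm, do better? Fix $N,K,T,n,\tau,\gamma,\omega,\Rm,\epsilon,\epsilon_1$, and let $\mathfrak C$ be the class of all instances that satisfy Assumptions~\ref{as:P}--\ref{as:feat} with these parameters. Let
\[
\mathfrak R=\inf_{\hat V}\ \sup_{\mathfrak C}\ \max_{i\in[N]}\ \E\big\|\hat V-V_{\theta_i^*}\big\|_{\bar D}^2 .
\]
The infimum is over all randomized estimators $\hat V\in\R^{\mc S}$ that see the parameters, the features, and all $N$ trajectories.

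\begin{theorem}[\textbf{Lower Bound}]\label{thm:lower}
Suppose $N\ge2$, $\tau\ge36$, $\omega\le10^{-7}$, $\epsilon\le1$ and $n\ge\max\{9,\kappa\}$. Then
\[
\mathfrak R\ge c\,\min\big\{\Rm^2h^2,\ S_T+Q^*(\epsilon,\epsilon_1)\big\}.
\]
The bound holds already for instances with at most two features.
\end{theorem}

\begin{corollary}[\textbf{Minimax Rate}]\label{cor}
In the setting of Theorem~\ref{thm:lower}, suppose $\epsilon\Lambda\le1/200$, $\epsilon_1\le\Rm$ and $T\ge4t_0\log(eNKT)$. Then $\mathfrak R$ equals $S_T+Q^*(\epsilon,\epsilon_1)$ up to universal constants, and \FedTD{} attains this rate.
\end{corollary}
\begin{proof}
These conditions give $S_T+Q^*\le3\Rm^2h^2$. Combine Theorems~\ref{thm:main} and~\ref{thm:lower}.
\end{proof}

\paragraph{Discussion.} A TD value function has norm at most $\Rm h$ under its own stationary distribution. If $\epsilon$ or $\epsilon_1$ violates the conditions of Corollary~\ref{cor}, Theorem~\ref{thm:lower} shows that the worst-case error is already of this size. The corollary therefore covers the range of heterogeneity in which a shared model can be guaranteed a small relative error. \citet[Theorem~3]{wang} showed that some bias is unavoidable for \FedTD{}. Theorem~\ref{thm:lower} gives its worst-case size, for every method that outputs a shared model.

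\subsection{Main Technical Challenges and Overview of the Analysis}
\textbf{Challenges.} The usual argument bounds $\|\bar A_i-\bar A_j\|$ and multiplies by $\|\bar A_i^{-1}\|\,\|\theta_j^*\|$. Each of the last two factors costs powers of $h$ and $1/\omega$. To avoid them, we measure the perturbation relative to the energy $\theta^\top\bar A_i\theta$. Two obstacles arise. The ratio $\pi^{(j)}/\pi^{(i)}$ admits no pointwise bound in terms of $\tau$, and the antisymmetric part of $\bar A_i$ can be much larger than its symmetric part.

\paragraph{Proof Sketch for Theorem~\ref{thm:main}.} The likelihood ratio of two kernels along a path is a martingale, so after $m$ steps it has moved by about $\epsilon\sqrt{pm}$ in $L^p$. A chain forgets an $L^p$ density in about $p\tau$ steps. Together these facts give Lemma~\ref{lem:sqrt}. Functions in $\mc V$ satisfy $\|f\|_\infty^2\le\|f\|_D^2/\omega$, so a logarithmic $p$ serves as well as a pointwise bound. This controls the symmetric part and gives $\lambda_2$. An antisymmetric form evaluated at $(f,g)$ depends, up to an area factor, only on the plane spanned by $f$ and $g$. Every plane contains a mean-zero function, to which a Poincar\'e inequality applies. This gives $\kappa\lambda_1$. Finally, we track the iterates in the energy of the pooled MRP, and use that the mean-squared TD error at $\hat\theta$ is $\mc O(\Rm^2h)$.

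\paragraph{Proof Sketch for Theorem~\ref{thm:lower}.} A random walk with restarts chooses between two rarely visited cycles. A drift of order $\epsilon$ changes the odds of this choice by $\epsilon$ times the length of the walk, which can be of order $\lambda_1$ or $\lambda_2$. A feature that oscillates on one cycle yields the term $\lambda_2$. Two features that rotate slowly, in opposite directions on the two cycles, yield the term $\kappa\lambda_1$. The statistical term comes from a two-point test on a three-state chain.

\section{Conclusion}
We determined the minimax error of a shared value function in heterogeneous federated TD learning, and showed that \FedTD{} attains it. Several questions remain. Our step-sizes use $\tau$, $\omega$ and $T$, and the local step-size is small enough that a round acts like a minibatch. We do not claim that the burn-in is optimal, or that $\Lambda$ is sharp when $n<\kappa$. The hard instances for $S_T$ and $\Lambda$ use misspecified features, so it is natural to seek matching bounds in terms of the approximation error. The sharp dependence on $\tau$, $h$ and $\omega$ for personalized models is also not addressed here.

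\appendix

\section{Auxiliary results}
Let $\delta_k=2^{-\lfloor k/\tau\rfloor}$. The largest total variation distance between two rows of a stochastic matrix is submultiplicative. Under Assumption~\ref{as:mix}, every row of $P^k$ is therefore within distance $\delta_k$ of $\pi$. We will use
\begin{equation}\label{eq:sums}
\sum_{k\ge0}2\delta_k=4\tau,\qquad\sum_{k\ge0}2\delta_k^{1/2}\le7\tau .
\end{equation}

\begin{lemma}[Mixing in $L^r$]\label{lem:mix}
Let $P$ satisfy Assumption~\ref{as:mix}, and let $f$ map $\mc S$ into a Euclidean space. For $1\le r\le\infty$,
\[
\|P^kf-\pi f\|_{L^r(\pi)}\le2\delta_k^{1-1/r}\|f\|_{L^r(\pi)} .
\]
\end{lemma}
\begin{proof}
Put $\Delta(s,y)=|P^k(s,y)-\pi(y)|$. Then $\sum_y\Delta(s,y)\le2\delta_k$, which settles $r=\infty$. For finite $r$, H\"older's inequality gives
$\|P^kf(s)-\pi f\|^r\le(2\delta_k)^{r-1}\sum_y\Delta(s,y)\|f(y)\|^r$.
Average over $s\sim\pi$ and use $\sum_s\pi(s)\Delta(s,y)\le2\pi(y)$.
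\end{proof}

For an irreducible MRP $(P,R)$, define
\[
a(f,g)=\E_\xi\big[f(s)\,(g(s)-\gamma g(s'))\big],\qquad a(f)=a(f,f),\qquad\nabla f=f(s')-f(s).
\]
Then $a(V_\theta,V_{\theta'})=\theta^\top\bar A\theta'$. The TD value function is the $v\in\mc V$ with $a(f,v)=\pi(fR)$ for all $f\in\mc V$. Identity \eqref{eq:energy} below is the Dirichlet-form identity of \citet{ollivier} and \citet{liu}.

\begin{lemma}[Energy]\label{lem:energy}
For all $f,g:\mc S\to\R$,
\begin{align}
a(f)&=\E_\xi\Big[(1-\gamma)f(s)^2+\frac\gamma2(\nabla f)^2\Big]\ge\frac1h\|f\|_D^2,\label{eq:energy}\\
\E_\xi\big(f(s)-\gamma f(s')\big)^2&\le2a(f),\label{eq:td}\\
a(f,g)-a(g,f)&=-\gamma\,\E_\xi\big[(f(s)+f(s'))\nabla g\big].\label{eq:skew}
\end{align}
If $\|R\|_\infty\le\Rm$, then $a(v)\le\Rm^2h$ and $\|v\|_D\le\Rm h$. If $P$ satisfies Assumption~\ref{as:mix} and $\pi f=0$, then
\begin{equation}\label{eq:poincare}
\|f\|_D\le10\kappa\sqrt{a(f)} .
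\end{equation}
\end{lemma}
\begin{proof}
Both marginals of $\xi$ equal $\pi$. Expanding the products gives \eqref{eq:energy} and \eqref{eq:skew}. It also gives $\E_\xi(f(s)-\gamma f(s'))^2=(1-\gamma)^2\|f\|_D^2+\gamma\E_\xi(\nabla f)^2$, which implies \eqref{eq:td}. The bounds on $v$ follow from $a(v)=\pi(vR)\le\Rm\|v\|_D\le\Rm\sqrt{h\,a(v)}$.

If $\pi f=0$, then $g=(I-\gamma P)f$ has mean zero and $f=\sum_k\gamma^kP^kg$. Lemma~\ref{lem:mix} and \eqref{eq:sums} give $\|f\|_D\le7\tau\|g\|_D$. Jensen's inequality and \eqref{eq:td} give $\|g\|_D^2\le2a(f)$. Together with $\|f\|_D\le\sqrt{h\,a(f)}$, this proves \eqref{eq:poincare}.
\end{proof}

\section{Perturbation bounds for TD fixed points}
\subsection{Proof of Lemma~\ref{lem:sqrt}}
Since $\epsilon\le1/8$, the kernels have the same support, so $P'$ is irreducible. Let $\psi=\pi'/\pi$. On the support of $\xi$, let $\rho=\xi'/\xi=\psi(s)P'(s,s')/P(s,s')$.

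\emph{The case $\lambda=n$.} By the Markov chain tree theorem \citep[Chapter~6, Lemma~3.1]{fw}, $\pi(s)$ is proportional to the sum, over spanning trees directed towards $s$, of the product of the transition probabilities on the edges. A tree has at most $n-1$ edges. Hence $\vartheta^{-n}\le\rho\le\vartheta^n$, where $\vartheta=\frac{1+\epsilon}{1-\epsilon}\le e^{2.1\epsilon}$. Since $n\epsilon\le1/8$, this gives $|\rho-1|\le3n\epsilon$.

\emph{The case $\lambda=p\sqrt\tau$.} Let $m=2p\tau$. Run the chain $P$ from any fixed state, and set
\[
L_k=\prod_{j<k}\frac{P'(s_j,s_{j+1})}{P(s_j,s_{j+1})}.
\]
This is a martingale with $L_0=1$ and $|L_{k+1}-L_k|\le\epsilon L_k$. We use the following inequality of \citet[Proposition~2.1]{rio}: if $p\ge2$, $X,Y\in L^p$ and $\E[Y\mid X]=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$. Taking $X=L_k$ gives $\|L_k\|_p^2\le(1+p\epsilon^2)^k$. Taking $X=L_k-1$ then gives
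\begin{equation}\label{eq:LR}
\|L_m-1\|_p^2\le\sum_{k<m}p\epsilon^2(1+p\epsilon^2)^k=(1+p\epsilon^2)^m-1\le e^{2\epsilon^2\lambda^2}-1\le4\epsilon^2\lambda^2 .
\end{equation}

Let $y=\|\psi-1\|_{L^p(\pi)}$ and $p'=p/(p-1)$. For any $g$ with $\|g\|_{L^{p'}(\pi)}\le1$, stationarity gives
\[
(\pi'-\pi)g=(\pi'-\pi)(P^mg-\pi g)+\E_{s_0\sim\pi}\big[\psi(s_0)(L_m-1)g(s_m)\big],
\]
where the expectation is over the chain $P$. By H\"older's inequality and Lemma~\ref{lem:mix}, the first term is at most $2\delta_m^{1/p}y=y/2$. In the second term $s_m\sim\pi$, and \eqref{eq:LR} holds conditionally on $s_0$. That term is thus at most $\|\psi(s_0)(L_m-1)\|_p\le2\epsilon\lambda(1+y)$. Taking the supremum over $g$ yields $y\le y/2+2\epsilon\lambda(1+y)$, so $y\le8\epsilon\lambda$. Finally, $|\rho-1|\le(1+\epsilon)|\psi(s)-1|+\epsilon$ gives $\|\rho-1\|_{L^p(\xi)}\le10\epsilon\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:pert}}
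Primes refer to $(P',R')$, we write $\rho=\xi'/\xi$, and $\|\cdot\|_p$ is the $L^p(\xi)$ norm. Set
\[
p_1=\lceil2+\log(1/\omega)\rceil,\qquad p_2=\lceil2+\log(1/\nu)\rceil,\qquad\eta_j=90\,\epsilon\lambda_j\le\tfrac12\quad(j=1,2).
\]
Since $\min\{n,p_j\sqrt\tau\}\le3\lambda_j$, Lemma~\ref{lem:sqrt} applies and gives
\begin{equation}\label{eq:rho}
\|\rho-1\|_{p_j}\le30\epsilon\lambda_j\le\eta_j/e .
\end{equation}
Every $f=V_\theta$ satisfies
\begin{equation}\label{eq:sup}
\|f\|_\infty^2\le\|\theta\|^2\le\|f\|_D^2/\omega\le a(f)/\nu .
\end{equation}

\paragraph{Step 1: Norms.} Let $f\in\mc V$, and define $r$ by $1/r=1/2-1/p_1$. By interpolation and \eqref{eq:sup},
$\|f\|_{L^r(\pi)}\le\|f\|_D^{1-2/p_1}\|f\|_\infty^{2/p_1}\le\omega^{-1/p_1}\|f\|_D\le e\|f\|_D$.
H\"older's inequality and \eqref{eq:rho} now give
\begin{equation}\label{eq:mult}
\|(\rho-1)f(s)\|_2\le\eta_1\|f\|_D,\qquad\|(\rho-1)f(s')\|_2\le\eta_1\|f\|_D .
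\end{equation}
Hence $\big|\|f\|_{D'}^2-\|f\|_D^2\big|=|\E_\xi[(\rho-1)f(s)^2]|\le\eta_1\|f\|_D^2$. This proves part 1.

\paragraph{Step 2: The symmetric part of $a'-a$.} For $f\in\mc V$, let $Y=(1-\gamma)f(s)^2+\frac\gamma2(\nabla f)^2$. Then $\|Y\|_1=a(f)$ and $\|Y\|_\infty\le2\|f\|_\infty^2\le2a(f)/\nu$. Applying \eqref{eq:energy} to both chains, we obtain
\begin{equation}\label{eq:sym}
|a'(f)-a(f)|=|\E_\xi[(\rho-1)Y]|\le\|\rho-1\|_{p_2}\,(2/\nu)^{1/p_2}\,a(f)\le\eta_2\,a(f).
\end{equation}
In particular, $a'(f)\ge a(f)/2$. The symmetric part of $a$ is an inner product on $\mc V$. By polarization, the symmetric part of $a'-a$ at $(f,g)$ is at most $\eta_2\sqrt{a(f)a(g)}$ in absolute value.

\paragraph{Step 3: The antisymmetric part of $a'-a$.} Call this part $J$. By \eqref{eq:skew} for both chains,
\[
J(f,g)=-\frac\gamma2\,\E_\xi\big[(\rho-1)(f(s)+f(s'))\nabla g\big].
\]
By \eqref{eq:energy}, $\gamma\|\nabla g\|_2\le\sqrt{2a(g)}$. So \eqref{eq:mult} gives $|J(f,g)|\le\eta_1\|f\|_D\sqrt{2a(g)}$ for $f,g\in\mc V$.

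If $f$ and $g$ are linearly dependent, then $J(f,g)=0$. Otherwise their span contains a nonzero function of mean zero. It therefore has a basis $f_1,f_2$, orthonormal for the inner product of Step 2, with $\pi f_1=0$. By \eqref{eq:poincare}, $|J(f_1,f_2)|\le15\kappa\eta_1$. By antisymmetry, $J(f,g)$ equals $J(f_1,f_2)$ times the determinant of the coordinates of $f$ and $g$. That determinant is at most $\sqrt{a(f)a(g)}$ in absolute value. Together with Step 2,
\begin{equation}\label{eq:form}
|a'(f,g)-a(f,g)|\le(\eta_2+15\kappa\eta_1)\sqrt{a(f)a(g)}\qquad(f,g\in\mc V).
\end{equation}

\paragraph{Step 4: The fixed points.} Let $u=v'-v$. The two fixed-point equations give
\[
a'(u)=\E_\xi\big[\rho\,u(s)(R'-R)(s)\big]+\E_\xi\big[(\rho-1)u(s)R(s)\big]-(a'-a)(u,v).
\]
Use \eqref{eq:mult}, \eqref{eq:form}, $\|u\|_D\le\sqrt{h\,a(u)}$ and $a(v)\le\Rm^2h$ to get
\[
\tfrac12a(u)\le a'(u)\le\Big(\tfrac32\epsilon_1+(\eta_1+\eta_2+15\kappa\eta_1)\Rm\Big)\sqrt{h\,a(u)} .
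\]
Therefore $\|u\|_D\le\sqrt{h\,a(u)}\le Ch(\Rm\Lambda\epsilon+\epsilon_1)$, which is part 2.

If both chains are reversible, then $J=0$ and the term $15\kappa\eta_1$ disappears. For the other claim of part 3, let $B=R+\gamma Pv-v$, so that $\pi(uB)=0$. Then
\[
a'(u)=\E_\xi\big[\rho\,u(s)\,\big(R'-R+\gamma(P'-P)v\big)(s)\big]+\E_\xi\big[(\rho-1)u(s)B(s)\big].
\]
The rows of $P'-P$ sum to zero, so $|(P'-P)v(s)|\le\epsilon\sum_{s'}P(s,s')|v(s')-v(s)|$. Thus $\gamma\|(P'-P)v\|_D\le\epsilon\sqrt{2a(v)}\le\epsilon\Rm\sqrt{2h}$. By \eqref{eq:mult},
\[
\frac{\|u\|_D^2}{2h}\le a'(u)\le\Big(\tfrac32\big(\epsilon_1+\epsilon\Rm\sqrt{2h}\big)+\eta_1\|B\|_D\Big)\|u\|_D .
\]
This completes the proof. \qed

\begin{remark}\label{rem:omega}
Suppose that, instead of the eigenvalue bound in Assumption~\ref{as:feat}, we only know $\Phi^\top\bar D\Phi\succeq2\omega I$, and that $\epsilon\lambda_2\le1/200$. The proof of \eqref{eq:rho} does not use the features, so \eqref{eq:rho} holds for $P=P^{(i)}$ and $P'=\bar P$. For a unit vector $\theta$, let $x=\|V_\theta\|_{D^{(i)}}^2$. H\"older's inequality gives $2\omega\le x+(\eta_1/e)x^{1-1/p_1}$. If $x<\omega$, the right side is below $(1+\eta_1)\omega$, a contradiction. Hence $\Phi^\top D^{(i)}\Phi\succeq\omega I$.
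\end{remark}

\section{Properties of the pooled MRP: Proof of Proposition~\ref{prop:pool}}
By definition, $\hat\pi(s)\hat P(s,s')=\frac1N\sum_i\xi^{(i)}(s,s')$. Both marginals of this measure equal $\hat\pi$, so $\hat\pi$ is stationary. The support of $\hat P$ contains that of $P^{(1)}$, so $\hat P$ is irreducible. The TD matrix is linear in the edge measure, and $\hat D\hat R=\frac1N\sum_iD^{(i)}R^{(i)}$. This identifies $\hat A$ and $\hat b$.

Each row of $\hat P$ is a convex combination of the corresponding rows of the $P^{(j)}$, and the same holds for the entries of $\hat R$. This gives the two closeness bounds, as well as $\|\hat R\|_\infty\le\Rm$. Averaging Assumption~\ref{as:feat} gives $\Phi^\top\hat D\Phi\succeq\omega I$. Lemma~\ref{lem:energy} then gives $\sqrt\omega\|\hat\theta\|\le\|V_{\hat\theta}\|_{\hat D}\le\Rm h$. \qed

\section{Proof of the main result}
\subsection{Notation}
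Let $\mc F_t$ be generated by all states up to time $tK$. The error $e_t=\bar\theta_t-\hat\theta$ is $\mc F_t$-measurable. Put
\[
\chi=\tau/K,\qquad\beta=K\alpha_l,\qquad x_t=\E\|e_t\|^2,\qquad y_t=\E\,e_t^\top\hat Ae_t .
\]
Lemma~\ref{lem:energy} for the pooled MRP gives $\nu x_t\le y_t\le2x_t$. By Jensen's inequality and \eqref{eq:td}, it also gives $\E\|\hat Ae_t\|^2\le2y_t$. Define
\[
\hat G=\Rm+2\|\hat\theta\|,\qquad\sigma^2=\frac1N\sum_i\E_{\xi^{(i)}}\|g_i(\hat\theta;s,s')\|^2,\qquad z_t=\frac{\sigma^2}N+N\hat G^2e^{-t/t_0}.
\]
Then $\|g_i(\hat\theta;s,s')\|\le\hat G$, and so $\sigma\le\hat G$. By Proposition~\ref{prop:pool} and Lemma~\ref{lem:energy},
\begin{equation}\label{eq:sigma}
\hat G^2\le9\Rm^2h/\nu,\qquad\sigma^2\le2\Rm^2+2\E_{\hat\xi}\big(V_{\hat\theta}(s)-\gamma V_{\hat\theta}(s')\big)^2\le6\Rm^2h .
\end{equation}
We take $C_0\ge16$. \emph{The constants $C$ and $C_1$ below do not depend on $C_0$.} With the convention $\alpha_{-1}=\alpha_0$, the choices \eqref{eq:steps} and $T\ge t_0$ imply
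\begin{equation}\label{eq:small}
\alpha_t\le\frac6{C_0},\qquad\alpha_t\chi\le\frac{6\nu}{C_0},\qquad\beta^2\le\frac{\nu^2}{C_0},\qquad0\le\alpha_{t-1}-\alpha_t\le\alpha_t^2 .
\end{equation}

\subsection{Auxiliary lemmas for Theorem~\ref{thm:main}}
\subsubsection{Variance Reduction}
\begin{lemma}\label{lem:var}
Let $f_1,\dots,f_N$ map $\mc S^2$ into a Euclidean space, with $\E_{\xi^{(i)}}f_i=0$, $\|f_i\|\le B$ and $\frac1N\sum_i\E_{\xi^{(i)}}\|f_i\|^2\le\varsigma^2$. Define
\[
Y_t=\frac1{NK}\sum_{i=1}^N\sum_{j=tK}^{tK+K-1}f_i(s_j^{(i)},s_{j+1}^{(i)}),\qquad Y_t^+=\sum_{l\ge t}\E[Y_l\mid\mc F_t].
\]
Then $\E[Y_t+Y^+_{t+1}\mid\mc F_t]=Y_t^+$, and
\begin{align}
\E[\|Y_t\|^2\mid\mc F_t]&\le9\min\{1,\chi\}B^2,&\|Y_t^+\|&\le4\chi B,\label{eq:var1}\\
\E\|Y_t\|^2&\le15\min\{1,\chi\}\Big(\frac{\varsigma^2}N+NB^2\delta_{tK}\Big),&\E\|Y_t^+\|^2&\le49\chi^2\Big(\frac{\varsigma^2}N+NB^2\delta_{tK}\Big).\label{eq:var2}
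\end{align}
\end{lemma}
\begin{proof}
Let $\bar f_i(s)=\sum_{s'}P^{(i)}(s,s')f_i(s,s')$ and $u_i=\sum_{j\ge0}(P^{(i)})^j\bar f_i$. By Lemma~\ref{lem:mix} and \eqref{eq:sums}, the series converges, $u_i$ has mean zero, $\|u_i\|_\infty\le4\tau B$, and $\|u_i\|_{L^2(\pi^{(i)})}\le7\tau\|f_i\|_{L^2(\xi^{(i)})}$. We have $Y_t^+=\frac1{NK}\sum_iu_i(s^{(i)}_{tK})$. The stated identity is the tower property.

For one agent and $j<l$, the Markov property gives
\[
\E\langle f_i(s_j,s_{j+1}),f_i(s_l,s_{l+1})\rangle=\E\langle f_i(s_j,s_{j+1}),((P^{(i)})^{l-j-1}\bar f_i)(s_{j+1})\rangle .
\]
By Lemma~\ref{lem:mix} and \eqref{eq:sums}, a sum of $K$ consecutive terms thus has second moment at most $K(1+8\tau)B^2$ from any starting state. From stationarity the bound is $K(1+14\tau)\E_{\xi^{(i)}}\|f_i\|^2$. Jensen's inequality gives the alternative bounds $K^2B^2$ and $K^2\E_{\xi^{(i)}}\|f_i\|^2$. Averaging over agents proves \eqref{eq:var1}.

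Both $\E[\|Y_t\|^2\mid\mc F_t]$ and $\|Y_t^+\|^2$ are functions of the joint state at time $tK$. If that state has law $\bigotimes_i\pi^{(i)}$, the agents' contributions are independent and centered, which gives the terms in $\varsigma^2/N$. The true law is within total variation distance $N\delta_{tK}$ of this product. Bounding the difference by \eqref{eq:var1} proves \eqref{eq:var2}.
\end{proof}

\subsubsection{Decomposition and Drift Term Analysis}
Let $(Z_t,U_t)$ be the pair $(Y_t,Y_t^+)$ for $f_i=g_i(\hat\theta;\cdot)-(\bar b_i-\bar A_i\hat\theta)$; here $B=2\hat G$ and $\varsigma=\sigma$. Let $(M_t,W_t)$ be the pair for $f_i=A(\cdot)-\bar A_i$ with the Frobenius norm; here $B=4$, because $A(s,s')$ has rank at most one. Since $t_0\ge2\chi$, we have $\delta_{tK}\le2e^{-t/t_0}$. Lemma~\ref{lem:var} therefore gives
\begin{equation}\label{eq:noise}
\begin{gathered}
\E\|Z_t\|^2\le C\min\{1,\chi\}z_t,\qquad\E\|M_te_t\|^2\le C\min\{1,\chi\}x_t,\\
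\E\|U_t\|^2\le C\chi^2z_t,\qquad\|W_t\|\le C\chi .
\end{gathered}
\end{equation}
Let $F_t$ be the average of the $NK$ TD directions used in round $t$. Since $\sum_i(\bar b_i-\bar A_i\hat\theta)=0$,
\begin{equation}\label{eq:update}
\bar\theta_{t+1}=\Pi_{\mc H}(\bar\theta_t+\alpha_tF_t),\qquad F_t=-\hat Ae_t+Z_t-M_te_t+r_t,
\end{equation}
where $r_t=-\frac1{NK}\sum_{i,k}A(s^{(i)}_{tK+k},s^{(i)}_{tK+k+1})(\theta^{(i)}_{t,k}-\bar\theta_t)$ is the drift term.

The distance $d_k=\|\theta^{(i)}_{t,k}-\bar\theta_t\|$ satisfies $d_0=0$ and $d_{k+1}\le(1+2\alpha_l)d_k+\alpha_l(\hat G+2\|e_t\|)$. As $\beta\le1/4$, we have $(1+2\alpha_l)^K\le2$, and so $d_k\le2\beta(\hat G+2\|e_t\|)$ for $k\le K$. Consequently,
\begin{equation}\label{eq:drift}
\E\|r_t\|^2\le C\beta^2(\hat G^2+x_t).
\end{equation}
Combining \eqref{eq:noise}--\eqref{eq:drift} with $\beta^2x_t\le y_t$ yields
\begin{equation}\label{eq:F}
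\E\|F_t\|^2\le C\big(y_t+\min\{1,\chi\}(x_t+z_t)+\beta^2\hat G^2\big).
\end{equation}

\subsubsection{Per Round Progress}
Let $\Psi_t=\E\langle e_t,U_t-W_te_t\rangle$. By \eqref{eq:noise}, $|\Psi_t|\le C_1\chi(x_t+z_t)$ for a universal constant $C_1$. Define
\[
\mc L_t=x_t+2\alpha_{t-1}(\Psi_t+C_1\chi z_t),\qquad b_t=\alpha_t\chi z_t+\beta^2\hat G^2/\nu .
\]

\begin{lemma}\label{lem:progress}
If $C_0$ is a sufficiently large universal constant, then $0\le\mc L_t\le\frac32x_t+C\alpha_t\chi z_t$, and
\begin{equation}\label{eq:progress}
\mc L_{t+1}\le\Big(1-\frac2{w_t}\Big)\mc L_t-\frac{\alpha_t}2y_t+C\alpha_tb_t .
\end{equation}
\end{lemma}
\begin{proof}
For large $C_0$, \eqref{eq:small} gives $2C_1\alpha_{t-1}\chi\le1/2$ and $\alpha_{t-1}\le2\alpha_t$. This proves the bounds on $\mc L_t$.

Since $\hat\theta\in\mc H$ and the projection is nonexpansive, \eqref{eq:update} gives
\begin{equation}\label{eq:expand}
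x_{t+1}\le x_t-2\alpha_ty_t+2\alpha_t\E\langle e_t,Z_t-M_te_t\rangle+2\alpha_t\E\langle e_t,r_t\rangle+\alpha_t^2\E\|F_t\|^2 .
\end{equation}
Let $\Delta=e_{t+1}-e_t$. Since $\bar\theta_t\in\mc H$, we have $\|\Delta\|\le\alpha_t\|F_t\|$. The identity in Lemma~\ref{lem:var} gives
\begin{align*}
\E\langle e_t,Z_t-M_te_t\rangle&=\Psi_t-\E\langle e_t,U_{t+1}-W_{t+1}e_t\rangle\\
&=\Psi_t-\Psi_{t+1}+\E\big[\langle\Delta,U_{t+1}\rangle-\langle\Delta,W_{t+1}(e_t+\Delta)\rangle-\langle e_t,W_{t+1}\Delta\rangle\big].
\end{align*}
By Cauchy--Schwarz, \eqref{eq:noise} and \eqref{eq:F}, the last expectation is at most
\[
C\alpha_t\chi\big(\E\|F_t\|^2+x_t+z_t\big)\le C\alpha_t\chi\big(x_t+z_t+\beta^2\hat G^2\big).
\]
By Young's inequality and \eqref{eq:drift}, $2\E\langle e_t,r_t\rangle\le\frac14y_t+C\beta^2(\hat G^2+x_t)/\nu$. Also,
\[
2(\alpha_{t-1}-\alpha_t)|\Psi_t|\le C\alpha_t^2\chi(x_t+z_t),\qquad\alpha_tz_{t+1}\le\alpha_{t-1}z_t .
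\]
Substituting these bounds and \eqref{eq:F} into \eqref{eq:expand}, and using $\alpha_t(1+\chi)\le1$, we obtain
\[
\mc L_{t+1}\le\mc L_t-\tfrac74\alpha_ty_t+C\alpha_t\Big(\alpha_ty_t+\alpha_t\chi x_t+\frac{\beta^2}\nu x_t\Big)+C\alpha_tb_t .
\]
By \eqref{eq:small} and $\nu x_t\le y_t$, the expression in parentheses is at most $13y_t/C_0$. For large $C_0$, it follows that $\mc L_{t+1}\le\mc L_t-\alpha_ty_t+C\alpha_tb_t$. Finally, $\frac12y_t\ge\frac\nu2x_t\ge\frac\nu3\mc L_t-Cb_t$ and $\nu\alpha_t/3=2/w_t$. This gives \eqref{eq:progress}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{First phase.} For $t\le T_1$, we have $w_t=t_0$ and $b_t\le e^{(T_1-t)/t_0}b_{T_1}$. Also $\mc L_0\le CN\hat G^2$. Unrolling \eqref{eq:progress} gives
\begin{equation}\label{eq:phase1}
\mc L_{T_1}\le e^{-2T_1/t_0}\mc L_0+C\alpha_0b_{T_1}\sum_{j\ge0}e^{-j/t_0}\le CN\hat G^2e^{-T_1/t_0}+\frac C\nu b_{T_1}.
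\end{equation}

\paragraph{Second phase.} For $t\ge T_1$, we have $w_{t+1}=w_t+1$. Multiplying \eqref{eq:progress} by $w_t(w_t-1)$ gives
\[
(w_{t+1}-1)(w_{t+1}-2)\mc L_{t+1}\le(w_t-1)(w_t-2)\mc L_t-\frac3\nu(w_t-1)y_t+\frac C\nu(w_t-1)b_t .
\]
Sum over $T_1\le t<T$ and use $\mc L_T\ge0$:
\[
\sum_t(w_t-1)y_t\le\nu t_0^2\mc L_{T_1}+C\sum_t(w_t-1)b_t .
\]
We have $\sum_t(w_t-1)\ge T^2/8$, $\sum_t(w_t-1)\alpha_t\le6T/\nu$, and $t_0^2\alpha_{T_1}\le6T/\nu$. The map $e\mapsto e^\top\hat Ae$ is convex and $z_t$ is nonincreasing. With \eqref{eq:phase1} and $t_0\le T$, we conclude that
\[
\E\,(\tilde\theta_T-\hat\theta)^\top\hat A(\tilde\theta_T-\hat\theta)\le C\Big(\frac{\chi z_{T_1}}{\nu T}+N\hat G^2e^{-T_1/t_0}+\frac{\beta^2\hat G^2}\nu\Big).
\]
Now $\chi/(\nu T)\le1$ and $e^{-T_1/t_0}\le2e^{-T/(2t_0)}$. By \eqref{eq:energy}, and then by \eqref{eq:sigma} and $\beta^2\le\tau\nu/(NKT)$,
\begin{align}
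\E\|V_{\tilde\theta_T}-V_{\hat\theta}\|_{\hat D}^2&\le Ch\Big(\frac{\tau\sigma^2}{\nu NKT}+N\hat G^2e^{-T/(2t_0)}+\frac{\beta^2\hat G^2}\nu\Big)\notag\\
&\le C\Big(S_T+\frac{N\Rm^2h^2}\nu e^{-T/(2t_0)}\Big).\label{eq:pooled}
\end{align}
So far we have not used any bound on the heterogeneity.

\paragraph{Passing to agent $i$.} Both $\hat P$ and $\bar P$ are within relative error $\epsilon$ of $P^{(i)}$. By part 1 of Theorem~\ref{thm:pert},
\[
\|f\|_{\bar D}^2\le\tfrac32\|f\|_{D^{(i)}}^2\le3\|f\|_{\hat D}^2\qquad(f\in\mc V).
\]
By part 2 and Proposition~\ref{prop:pool}, $\|V_{\hat\theta}-V_{\theta_i^*}\|_{D^{(i)}}^2\le CQ^*(\epsilon,\epsilon_1)$. The triangle inequality and \eqref{eq:pooled} give \eqref{eq:main} in both norms. If $T\ge4t_0\log(eNKT)$, then $Ne^{-T/(2t_0)}\le1/(NKT)$, which proves the last claim. \qed

\section{Lower bound: Proof of Theorem~\ref{thm:lower}}\label{app:lower}
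It suffices to show that $\mathfrak R\ge c\Rm^2h^2\min\{1,X\}$ for each of
\[
X=\frac\tau{\nu NKT},\qquad X=\frac{\epsilon_1^2}{\Rm^2},\qquad X=\lambda_2^2\epsilon^2,\qquad X=\kappa^2\lambda_1^2\epsilon^2 .
\]
Every MRP below is induced by a decision process with one action. For the last three values of $X$ we use the fact that, for any instance and any estimator,
\begin{equation}\label{eq:two}
\max_i\E\|\hat V-V_{\theta_i^*}\|_{\bar D}^2\ge\tfrac14\|V_{\theta_1^*}-V_{\theta_2^*}\|_{\bar D}^2 .
\end{equation}
Notation introduced in this appendix is local to it.

\subsection{The statistical term}
Let $\mc S=\{0,+,-\}$, $R\equiv\Rm$, $\phi(0)=\sqrt{2\omega}$ and $\phi(\pm)=\pm1$. Let $Q$ be the kernel that fixes $0$ and sends each of $\pm$ to a uniformly random element of $\{+,-\}$. For $x\in[1,2]$, put $q=x\nu$ and
\[
\pi_x=(1-q,\ q/2,\ q/2),\qquad P_x(s,\cdot)=(1-1/\tau)\,Q(s,\cdot)+\pi_x/\tau .
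\]
Every agent has kernel $P_x$ and starts at $0$. The stationary distribution is $\pi_x$. Assumption~\ref{as:mix} holds because $(1-1/\tau)^\tau\le1/2$, and Assumption~\ref{as:feat} holds because $\pi_x(0)\ge1/2$. Direct calculation gives
\[
\bar A=2\omega(1-q)(1-\gamma+\gamma q/\tau)+q,\qquad\bar b=\Rm\sqrt{2\omega}\,(1-q).
\]
The TD value function $v_x$ therefore satisfies
\[
v_x(0)=\Rm h\Big/\Big(1+\frac{\gamma\omega x}\tau+\frac x{2(1-x\nu)}\Big).
\]
On $[1,2]$ the denominator is at most $4$ and has derivative at least $1/2$. Hence $v_1(0)-v_x(0)\ge\Rm h(x-1)/32$.

By convexity of relative entropy and the chi-square bound,
\[
\mathrm{KL}\big(P_x(s,\cdot)\,\|\,P_1(s,\cdot)\big)\le\frac1\tau\mathrm{KL}(\pi_x\|\pi_1)\le\frac{2\nu(x-1)^2}\tau .
\]
Choose $(x-1)^2=\min\{1,\tau/(4\nu NKT)\}$. By the chain rule, the laws of the data under $P_x$ and $P_1$ have relative entropy at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So under one of the two instances, $\hat V(0)$ misses its target by at least $\Rm h(x-1)/64$ with probability at least $1/4$. State $0$ has mass at least $1/2$ in both instances, which proves the claim.

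\subsection{The reward term}
Take one state with $\phi=1$. Give agent 1 the reward $\min\{\epsilon_1,\Rm\}$ and all other agents the reward $0$. The TD value functions differ by $h\min\{\epsilon_1,\Rm\}$, and \eqref{eq:two} proves the claim.

\subsection{A chain that amplifies heterogeneity}
Fix integers $M\ge1$ and $3\le m\le\tau/12$. Set $p=2/\tau$ and $r=6mp\le1$. The chain has $2M+2m$ states: the \emph{walk states} $-M+1,\dots,M-1$, one \emph{sink}, and two \emph{cycles} $\mc C_\pm=\{(\pm,k):0\le k<m\}$. We identify the positions $\pm M$ with $(\pm,0)$. For $|\zeta|<1$, the kernel $P_\zeta$ is as follows.
\begin{itemize}
\item From a walk state or the sink, the chain \emph{restarts} at the walk state $0$ with probability $p$. Otherwise the sink stays put, and a walk state $x$ moves to $x\pm1$ with probability $(1\pm\zeta)/2$.
\item From $(\pm,k)$ with $k<m-1$, the chain moves to $(\pm,k+1)$. From $(\pm,m-1)$ it moves to the sink with probability $r$, and to $(\pm,0)$ otherwise.
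\end{itemize}

\begin{lemma}\label{lem:amp}
The kernel $P_\zeta$ satisfies Assumption~\ref{as:mix}. Its stationary distribution $\pi_\zeta$ is constant on each cycle, and
\[
\pi_\zeta(\mc C_\pm)=\frac{u\,(1\pm\eta)}2,\qquad\eta=\tanh(M\operatorname{artanh}\zeta),\qquad u\ge\frac17e^{-3M/\sqrt\tau},
\]
where $u$ is an even function of $\zeta$.
\end{lemma}
\begin{proof}
All states communicate with $0$. To bound the mixing time, drive two copies by the same i.i.d.\ restart coins, which a copy ignores while it is on a cycle. Let $J\ge0$ be the first time that a coin calls for a restart. Up to time $J$, each copy follows the dynamics without restarts, which are independent of $J$. These dynamics enter the cycles at most once, and spend at most $m/r$ steps there in expectation. Since $\mathbb P(J=j)\le p$ for all $j$, a given copy is on a cycle at time $J$ with probability at most $pm/r=1/6$. If neither copy is, they meet at time $J+1$, and we keep them together afterwards. They differ at time $\tau$ with probability at most $(1-p)^\tau+1/3\le e^{-2}+1/3<1/2$.

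For $k\ge1$, the state $(\pm,k)$ is entered only from $(\pm,k-1)$, and with probability one. So $\pi_\zeta$ is constant on each cycle. Let $(X_j)$ be the walk without restarts, started at $0$, and let $L$ be the first time it reaches $\pm M$. Put $q_\pm=\E[(1-p)^L\mathbf 1\{X_L=\pm M\}]$ and $q=q_++q_-$. Between two restarts, the chain spends on average $1/p$ steps off the cycles and $q_\pm m/r=q_\pm/(6p)$ steps on $\mc C_\pm$. By the renewal-reward theorem, $\pi_\zeta(\mc C_\pm)=q_\pm/(6+q)$. Thus $u=q/(6+q)\ge q/7$.

Reflecting paths shows that $q$ is even in $\zeta$ and that $q_+/q_-=\big(\frac{1+\zeta}{1-\zeta}\big)^M$. This gives the formula for $\eta$. For $\zeta\ge0$, the process $(1-p)^je^{2\sqrt pX_j}$ is a submartingale, because $(1-p)\cosh(2\sqrt p)\ge(1-p)(1+2p)\ge1$. It is bounded up to time $L$, so optional stopping gives $1\le e^{2\sqrt pM}q$. Finally, $2\sqrt p\le3/\sqrt\tau$.
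\end{proof}

\paragraph{The agents.} For $0\le\zeta\le\epsilon/3$, give agent 1 the kernel $P_\zeta$ and all other agents $P_{-\zeta}$. Let every reward equal $\Rm$. Corresponding entries of the two kernels differ by a factor of at most $\frac{1+\zeta}{1-\zeta}\le1+\epsilon$, so Assumption~\ref{as:P} holds. Agents 1 and 2 have the same $u$ and opposite values $\pm\eta$. Since $\tanh x\ge\frac34\min\{1,x\}$ for $x\ge0$, continuity lets us choose $\zeta$ to obtain any
\begin{equation}\label{eq:eta}
0\le\eta\le\eta_{\max}:=\tfrac14\min\{1,M\epsilon\}.
\end{equation}
The kernel $P_\zeta$ is affine in $\zeta$. So $\bar P$ belongs to the same family, and its stationary distribution is also constant on each cycle.

We use the two lengths $M_j=\lfloor\lambda_j/6\rfloor$, $j=1,2$. Since $\lambda_j\ge6$, we have $M_j\ge\max\{1,\lambda_j/12\}$ and $2M_j\le n/3$. By Lemma~\ref{lem:amp}, \eqref{eq:Lambda} and $\nu\le\omega\le10^{-7}$,
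\begin{equation}\label{eq:u}
u\ge\sqrt\omega/12\ge128\,\omega\ \text{ if }M=M_1,\qquad u\ge\sqrt\nu/12\ge128\,\nu\ \text{ if }M=M_2 .
\end{equation}

\paragraph{The features.} Call a function \emph{admissible} if it vanishes off the cycles, vanishes at $(\pm,0)$, and sums to zero on each cycle. Write $f_\pm$ for its restrictions to the cycles, viewed as functions on $\mathbb Z_m$. If $g$ is admissible, then $P_\zeta g(\pm,k)=g_\pm(k+1)$ for every $k\in\mathbb Z_m$. For admissible $f$ and $g$, the form $a$ of $P_\zeta$ thus satisfies $a(1,1)=1/h$, $a(1,f)=a(f,1)=0$, and
\begin{equation}\label{eq:cyc}
a(f,g)=\sum_\pm\frac{u(1\pm\eta)}2\,[f_\pm,g_\pm],\qquad[f,g]:=\frac1m\sum_{k\in\mathbb Z_m}f(k)\big(g(k)-\gamma g(k+1)\big).
\end{equation}
Let $\vartheta=2\pi/m$, $f_1(k)=\sin\vartheta k$ and $f_2(k)=\cos\vartheta k-\cos2\vartheta k$. Both functions vanish at $0$ and sum to zero. Orthogonality of the Fourier basis gives, for $m\ge3$,
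\[
[f_1,f_1]=\sigma_1:=\tfrac12(1-\gamma\cos\vartheta).
\]
For $m\ge5$ it also gives
\[
[f_2,f_2]=\sigma_2:=\sigma_1+\tfrac12(1-\gamma\cos2\vartheta),\qquad[f_1,f_2]=-[f_2,f_1]=\sigma_3:=\tfrac\gamma2\sin\vartheta .
\]

In both constructions below, the first feature is $\sqrt\omega$ plus an admissible function, and any second feature is admissible. The mean of $V_\theta$ is then $\sqrt\omega\,\theta(1)$ under every $\pi_\zeta$, where $\theta(1)$ is the first coordinate of $\theta$. Let $\mu(\eta)$ be this mean for the TD value function of $P_\zeta$. By Jensen's inequality,
\begin{equation}\label{eq:mean}
\|V_{\theta_1^*}-V_{\theta_2^*}\|_{\bar D}\ge|\mu(\eta)-\mu(-\eta)| .
\end{equation}

\subsection{The term $\lambda_2$: an oscillating feature}
Take $M=M_2$, $m=3$ and $\eta=\eta_{\max}$. There are at most $n/3+6\le n$ states. Use the single feature
\[
\phi=\sqrt\omega+zf_1\mathbf 1_{\mc C_+},\qquad z^2=\frac{2\nu}{u\sigma_1}.
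\]
Here $\sigma_1\ge1/2$, so $z^2\le1/32$ by \eqref{eq:u}. Hence $|\phi|\le1$. The second moment of $\phi$ is at least its squared mean $\omega$, so Assumption~\ref{as:feat} holds. By \eqref{eq:cyc}, agents 1 and 2 have $\bar A=\nu(2\pm\eta)$ and $\bar b=\Rm\sqrt\omega$. Therefore
\[
\mu(\pm\eta)=\frac{\Rm h}{2\pm\eta},\qquad|\mu(\eta)-\mu(-\eta)|\ge\frac{\Rm h\,\eta}2\ge c\Rm h\min\{1,\lambda_2\epsilon\}.
\]
The claim follows from \eqref{eq:two} and \eqref{eq:mean}.

\subsection{The term $\kappa\lambda_1$: rotating features}
If $\kappa<384$, then $\kappa\lambda_1\le384\lambda_2$, and the previous construction suffices. Otherwise take $M=M_1$ and $m=\lfloor\kappa/12\rfloor\ge32$. Then $m\le\tau/12$. Since $\kappa\le n$, there are at most $n/3+n/6$ states. Also $1-\gamma\le1/(144m^2)$ and $\vartheta\le0.2$, which give
\[
\frac1{2h}\le\sigma_1\le\frac{\vartheta^2}3,\qquad\sigma_2\le\frac{3\vartheta^2}2,\qquad\sigma_3\ge0.49\,\vartheta,\qquad\iota:=\frac{\sqrt{\sigma_1\sigma_2}}{\sigma_3}\le\frac{10}m\le\frac13 .
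\]
Using \eqref{eq:eta}, choose $\eta=\min\{\iota,\eta_{\max}\}$. Let $\phi=(\sqrt\omega,0)$ off the cycles, and
\[
\phi=\Big(\sqrt\omega+zf_1,\ \frac{\iota\pm1}8f_2\Big)\ \text{ on }\mc C_\pm,\qquad z^2=\frac\nu{u\sigma_1}.
\]
By \eqref{eq:u}, $z^2\le2\omega/u\le1/64$. The second coordinate is at most $1/3$ in absolute value, so $\|\phi\|\le1$. For both agents the feature covariance is diagonal. Its first entry is at least $\omega$, and its second is $\frac u{64}(1+\iota^2\pm2\iota\eta)\ge\frac u{64}\cdot\frac89\ge\omega$. So Assumption~\ref{as:feat} holds.

By \eqref{eq:cyc}, agent 1 has
\[
\bar A=\begin{pmatrix}2\nu&\frac18uz\sigma_3(\iota+\eta)\\[2pt]-\frac18uz\sigma_3(\iota+\eta)&\frac1{64}u\sigma_2(1+\iota^2+2\iota\eta)\end{pmatrix},\qquad\bar b=\begin{pmatrix}\Rm\sqrt\omega\\0\end{pmatrix}.
\]
Agent 2 has the same system with $-\eta$ in place of $\eta$. Eliminating the second coordinate, and using $uz^2\sigma_3^2/\sigma_2=\nu/\iota^2$, we find
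\[
\mu(\pm\eta)=\frac{\Rm h}{2+\iota^{-2}F(\pm\eta)},\qquad F(x)=\frac{(\iota+x)^2}{1+\iota^2+2\iota x}=1-\frac{1-x^2}{1+\iota^2+2\iota x}.
\]
Since $0\le\eta\le\iota\le1/3$, we have $0\le F(\pm\eta)\le\frac92\iota^2$ and
\[
F(\eta)-F(-\eta)=\frac{4\iota\eta(1-\eta^2)}{(1+\iota^2)^2-4\iota^2\eta^2}\ge2\iota\eta .
\]
It follows that
\[
|\mu(\eta)-\mu(-\eta)|\ge\frac{\Rm h}{22}\cdot\frac\eta\iota\ge\frac{\Rm h}{22}\min\Big\{\frac34,\frac{mM_1\epsilon}{40}\Big\}\ge c\Rm h\min\{1,\kappa\lambda_1\epsilon\}.
\]
By \eqref{eq:two} and \eqref{eq:mean}, this proves the last of the four claims, and with it Theorem~\ref{thm:lower}. \qed

\end{document}
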